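# An exact convex replacement for nonnegativity in the Burer–Monteiro factorization

Claude

*Autonomous unpublished manuscript*

**Abstract** The factorization $x=uu^\top$ commonly handles the constraint $x\ge0$ by imposing $u\ge 0$, which discards feasible matrices. We ask whether a better convex constraint on $u$ discards none. One does: there is a self-dual cone of dimension $O(n^4\log n)$ whose $n\times n$ Gram matrices are exactly the doubly nonnegative matrices. For $n\ge5$, however, no exact convex constraint is semialgebraic, or even definable in an o-minimal structure, however many columns $u$ has. Moreover, order $np$ columns are needed to reach the matrices of rank $p\ge3$, even to inverse polynomial accuracy. This order is attained for each fixed $p$, and for all $p$ in balanced clustering with a fixed number $k\ge3$ of clusters.

**Keywords** Burer–Monteiro factorization · Doubly nonnegative · Self-dual cone · Tame set

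**Mathematics Subject Classification (2010)** 90C22 · 90C26 · 15B48 · 14P10

## 1 Introduction

Many semidefinite relaxations in data analysis constrain the signs of the entries of the unknown matrix, and are too large to be solved in their original form. Consider the program

$$\begin{cases}\min_x h'(x)\\ A'(x)=b\\ x\in C'\\ x\succeq0,\end{cases}\tag{1}$$

where $x$ is a symmetric $n\times n$ matrix and $C'$ is convex. Following Burer and Monteiro [5], the manuscript [1] passes to

$$\begin{cases}\min_u h'(uu^\top)\\ A'(uu^\top)=b\\ u\in C,\end{cases}\tag{2}$$

where $C\subseteq\mathbb R^{n\times r}$. It treats the equality with an augmented Lagrangian and treats $C$ by projection, so $C$ is required to be convex. The choice of $C$ is left to the user, with two suggestions: the unit ball for $C'=\{\operatorname{tr}x\le1\}$, and the orthant $\{u\ge0\}$ for $C'=\{x\ge0\}$.

Programs (1) and (2) are equivalent, whatever $h'$, $A'$ and $b$ are, when the set

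$$\Gamma(C):=\{uu^\top:u\in C\}$$

equals $\{x\in C':x\succeq0\}$. The ball achieves this with $r=n$. The orthant fails for every $r$ once $n\ge5$ [14,9]. We ask whether the failure is due to the orthant or to convexity itself.

> *Is there a convex set $C$ for which $\Gamma(C)$ is exactly the cone of doubly nonnegative matrices $\{x\succeq0,\ x\ge0\}$? If so, how simple can $C$ be, and how many columns does it need?*

*Example 1* **(Clustering)** The relaxation of $k$-means due to Peng and Wei [16], with the trace constraint written as an inequality, minimizes a linear cost $\langle H,x\rangle$ over

$$\mathcal F_{n,k}:=\{x\succeq0:\ x\ge0,\ x\mathbf 1=\mathbf 1,\ \operatorname{tr}x\le k\}.\tag{3}$$

The factorized methods in [1,11,17,20] all impose $u\ge0$. A set $C$ as above would turn this restriction into an equivalent program.

**Contributions.** We prove the following.

- An exact set exists, with polynomially many columns. It requires each row of $u$ to lie in one fixed self-dual cone (Theorem 1).
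- For $n\ge5$, no exact set is tame (Theorem 2). In particular, none can be described by finitely many linear, semidefinite, polynomial or exponential constraints, even with auxiliary variables. By contrast, bounded semialgebraic constraints that hold strictly at the origin do have exact semialgebraic replacements (Theorem 3).
- Reaching the doubly nonnegative matrices of rank $p\ge3$ takes $\Omega(np)$ columns, whatever the convex set (Theorem 4). Already for rank three, the factor then has order $n^2$ entries, as $x$ does.

For the whole cone, our bounds on the number of columns are $\Omega(n^2)$ and $O(n^4\log n)$, and we do not close this gap. We also make no claim that projection onto the sets constructed here is efficient.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $u_i$ for the $i$th row of $u$, viewed as a column vector. Inequalities between matrices are entrywise. The letter $c$ denotes a universal constant that may change between occurrences. For a convex cone $K\subseteq\mathbb R^r$, the dual cone is $K^*$, and $K^n$ is the set of $n\times r$ matrices with all rows in $K$. We set

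$$\mathcal D_{n,p}:=\{x\succeq0:\ x\ge0,\ \operatorname{rank}x\le p\},\qquad \mathcal B_{n,p,k}:=\{x\in\mathcal D_{n,p}:\ x\mathbf 1=\mathbf 1,\ \max_ix_{ii}\le k/n\},$$

and $\mathcal D_n:=\mathcal D_{n,n}$. The set $\mathcal B_{n,n,k}\subseteq\mathcal F_{n,k}$ relaxes the partitions into $k$ clusters of equal size.

We often use the volume bound: in a normed space of dimension $d$, a ball of radius $R$ contains at most

$$(1+2R/\rho)^d\tag{4}$$

points at mutual distances at least $\rho$. It is therefore covered by that many balls of radius $\rho$.

**Admissible Sets.** We study sets of factors that enforce nonnegativity without help from the other constraints.

**Definition 1** A set $C\subseteq\mathbb R^{n\times r}$ is *admissible* if it is convex and $uu^\top\ge0$ for all $u\in C$. It *covers* $\mathcal X$ if $\mathcal X\subseteq\Gamma(C)$. The least $r$ for which some admissible set covers $\mathcal X$ is denoted by $\operatorname{width}(\mathcal X)$.

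For instance, $K^n$ is admissible whenever $K\subseteq K^*$. The orthant covers $\mathcal D_{n,p}$ if $n\le4$ or $p\le2$, see [9,7]. The question therefore begins at $n=5$ and $p=3$.

**Tame Sets.** A set is *tame* if it is definable in some o-minimal expansion of the real field. Semialgebraic sets are tame, and so are sets defined with polynomials, exponentials, logarithms and quantifiers [19]. Within a fixed structure, we use three standard facts [6, Chapters 1, 6 and 7].

- (T1) A set defined from tame sets by a first-order formula is tame.
- (T2) A tame subset of $\mathbb R$ is finite or contains an open interval.
- (T3) If a tame set $Z\subseteq\mathbb R\times\mathbb R^d$ has a nonempty fiber over each point of an open interval, then $Z$ contains the graph of a function on that interval which is differentiable outside a finite set.

**Frames.** A *frame* is a matrix $Q$ with $QQ^\top=I$. If $V$ has full column rank, then $uu^\top=VV^\top$ holds exactly when $u=VQ$ for a frame $Q$. Our constructions exploit the freedom in choosing this frame. The following standard fact is proved in Appendix A.

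**Lemma 1** *Let $\lambda\in(0,1)$, and let $p,N,M$ be positive integers with $M\ge50\lambda^{-2}(p+\log N)$. There are frames $R_1,\dots,R_N\in\mathbb R^{p\times M}$ with $\|R_aR_b^\top\|\le\lambda$ for all $a\ne b$.*

Applying Lemma 1 at every scale gives our main tool, proved in Appendix B.

**Lemma 2** *Let $\Omega$ be the unit ball of a norm $|\cdot|$ on $\mathbb R^d$. Let $1\le p\le d$ and $\epsilon\in(0,1/2]$. For some $r\le c\,d\,\epsilon^{-2}\log(1/\epsilon)$, there are frames $Q(\xi)\in\mathbb R^{p\times r}$, $\xi\in\Omega$, with the following property. For all $\xi,\xi'\in\Omega$, there is $\tau\in[0,1]$ such that*

$$\|Q(\xi)Q(\xi')^\top-(1-\tau)I\|\le\epsilon\tau,\qquad(1-\tau)\,|\xi-\xi'|\le\epsilon\tau.\tag{5}$$

## 3 Construction & Limitations

### 3.1 Construction

We place all configurations of $n$ vectors with nonnegative inner products in one space, so that vectors from different configurations also have nonnegative inner products. The configurations share a common axis, and each is turned about this axis by its own frame. Turning damps the part of an inner product that can be negative and leaves the positive axial part intact.

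> **Input:** integers $2\le p\le n$ and a number $\kappa\ge2$.
>
> 1. Let $\mathcal V$ be the set of all $V\in\mathbb R^{n\times p}$ whose rows $v_i=(a_i,w_i)\in\mathbb R\times\mathbb R^{p-1}$ satisfy
> $$\|v_i\|=1,\qquad\langle v_i,v_j\rangle\ge0,\qquad a_i\ge\kappa^{-1/2}.\tag{6}$$
> 2. Apply Lemma 2 with $d=np$, $|V|=\max_i\|v_i\|$ and $\epsilon=1/(2\kappa)$, to obtain frames $Q(V)\in\mathbb R^{(p-1)\times(r-1)}$.
> 3. For all $V\in\mathcal V$ and $i\le n$, set $u_i(V)=(a_i,\,Q(V)^\top w_i)\in\mathbb R^r$.
> 4. Extend these vectors to a maximal set $K\subseteq\mathbb R^r$ with pairwise nonnegative inner products.

The next result is proved in Appendix C.

**Theorem 1** *The construction is well defined, and $K$ is a closed convex cone with $K=K^*$. Moreover:*

*(i) If $\kappa=p+1$, then $K^n$ covers $\mathcal D_{n,p}$ and $r\le c\,np^3\log p$.*

*(ii) If $\kappa=k\ge2$, then $K^n$ covers $\mathcal B_{n,p,k}$ and $r\le c\,np\,k^2\log k$.*

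*In particular, $\Gamma(K^n)=\mathcal D_n$ for a self-dual cone $K$ of dimension at most $c\,n^4\log n$.*

*Remark 1* The map in Lemma 2 is necessarily rough. By (5), a small change $\delta$ in the configuration moves the frame by at least a multiple of $\sqrt\delta$. Lemma 4 below shows that this square root is forced in every cone $K\subseteq K^*$ for which $K^n$ covers $\mathcal D_{5,3}$.

### 3.2 Tameness

For $n\ge5$ and $s\in[1,2]$, let $V(s)\in\mathbb R^{n\times3}$ have the rows

$$v_1=(1,0,0),\quad v_2=(0,1,0),\quad v_3=(s,0,1),\quad v_4=(1/s,1,-1),\quad v_5=(0,1,1),\tag{7}$$

and $v_i=v_1$ for $i>5$. Cyclically consecutive vectors in (7) are orthogonal, and the other inner products are positive. Hence $x(s):=V(s)V(s)^\top\in\mathcal D_{n,3}$. Let also $T_t:=\operatorname{diag}(t,t^2,\dots,t^n)$. The following is proved in Appendix D.

**Theorem 2** *Let $n\ge5$, let $r$ be arbitrary, and let $C\subseteq\mathbb R^{n\times r}$ be admissible and tame. For all but finitely many $s\in[1,2]$,*

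$$T_t\,x(s)\,T_t\notin\Gamma(C)\qquad\text{for all sufficiently small }t>0.$$

*In particular, no tame admissible set covers $\{x\in\mathcal D_{n,3}:\operatorname{tr}x\le1\}$.*

The set $\Gamma(K^n)$ is invariant under $x\mapsto TxT$ for positive diagonal $T$. Theorem 2 therefore rules out even infinite hierarchies of cones.

**Corollary 1** *Let $K_1,K_2,\dots$ be tame convex cones, of any dimensions, with $K_l\subseteq K_l^*$. For all but countably many $s\in[1,2]$, no matrix $Tx(s)T$ with $T$ positive diagonal belongs to $\bigcup_l\Gamma(K_l^n)$.*

*Remark 2* A linear cost detects each missing matrix $y=Tx(s)T$. Let $H$ be the projector onto $\ker y$ plus the adjacency matrix of the cycle $1,2,3,4,5$. For $x\in\mathcal D_n$ we have $\langle H,x\rangle\ge0$. Equality forces $x=TV(s)MV(s)^\top T$, where $M$ is symmetric and $v_i^\top Mv_j=0$ on the edges of the cycle. The edges $12$, $15$, $23$ make $M$ diagonal, and the edges $34$, $45$ then make it a multiple of $I$.

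Thus $y$ is the only minimizer of $\langle H,x\rangle$ over $\{x\in\mathcal D_n:\operatorname{tr}x=\operatorname{tr}y\}$. If $C$ is closed and admissible and $y\notin\Gamma(C)$, then by compactness Program (2) has a strictly larger value than Program (1).

The obstruction disappears if the constraints are bounded and the origin is strictly feasible. The proof is in Appendix E.

**Theorem 3** *Let $C'$ be a closed convex set of symmetric $n\times n$ matrices, and let $\mathcal X=\{x\in C':x\succeq0\}$. Suppose that $\|x\|\le1$ on $\mathcal X$, and that $C'$ contains every symmetric matrix of norm at most $\epsilon\in(0,1/2]$. Then $\Gamma(C)=\mathcal X$ for a compact convex set $C\subseteq\mathbb R^{n\times r}$ with*

$$r\le c\,n^2\left(n+\epsilon^{-2}\log(n/\epsilon)\right).$$

*If $C'$ is semialgebraic, then $C$ can be taken semialgebraic.*

For example, take $n\ge5$ and $C'=\{x:\min_{i,j}x_{ij}\ge-\gamma,\ \operatorname{tr}x\le1\}$. For every $\gamma>0$, there is an exact semialgebraic set $C$. For $\gamma=0$, the intersection of $K^n$ with the unit ball is exact, and no tame convex set is.

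### 3.3 Width

Our lower bound needs neither tameness nor exact covering. It is proved in Appendix F.

**Theorem 4** *Let $n\ge5$ and $3\le p\le n$, and let $C\subseteq\mathbb R^{n\times r}$ be admissible. Suppose that every matrix in $\mathcal B_{n,p,3}$ is within $n^{-19}$, entrywise, of a matrix in $\Gamma(C)$. Then $r\ge np/2240$.*

Combining Theorems 1 and 4 gives the following.

**Corollary 2** *For $n\ge5$, $3\le p\le n$ and $k\ge3$,*

$$\frac{np}{2240}\le\operatorname{width}(\mathcal D_{n,p})\le c\,np^3\log p,\qquad\frac{np}{2240}\le\operatorname{width}(\mathcal B_{n,p,k})\le c\,np\,k^2\log k.$$

The width of $\mathcal D_{n,p}$ thus jumps from $2$ at rank two to $\Theta(n)$ at rank three.

## 4 Related Work

The closest earlier results each examine one particular family of cones. The orthants produce the completely positive matrices, which exhaust $\mathcal D_n$ only for $n\le4$ [14,9]. Frenkel and Weiner [7] proved the same for the cones of positive semidefinite matrices, using a regular pentagon. The resulting Gram matrices were studied further by Laurent and Piovesan [12]. Gouveia and Lourenço [8] extended the obstruction to slack matrices of self-dual polyhedral cones, and related pentagonal cones to the extreme rays of $\mathcal D_5$.

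Our test matrices (7) are of this pentagonal type, and their extremality, seen in Remark 2, is known. The proof in [7] uses multiplication in a matrix algebra, whereas Theorem 2 uses only convexity and tameness, and allows constraints that couple the rows. Corollary 1 recovers the failure of both classical hierarchies. It does not recover the statement in [7] about von Neumann algebras. We are not aware of an earlier finite-dimensional cone that realizes all of $\mathcal D_n$.

A completely positive matrix of rank $p$ has a nonnegative factor with at most $p(p+1)/2$ columns [10]. Theorem 4 shows that no such bound independent of $n$ holds for $\mathcal D_{n,p}$, under any choice of convex set. Levin, Kileel and Boumal [13] study when a parametrization preserves local minima and stationary points. That is a different requirement from the convexity of its domain, and we do not address it.

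Several of our tools are borrowed. Extending a cone $K\subseteq K^*$ to a self-dual cone goes back to Barker and Foran [4]. The multiscale construction in Lemma 2 is inspired by Assouad's embedding of snowflaked metrics [2], with frames in place of points. The sum and difference coordinates in Appendix F are Minty's device for monotone sets [15]. We apply them to perturbations of antipodal pairs on a circular cone, a configuration that also appears in [7].

Finally, one may move the constraint $uu^\top\ge0$ into the equality constraints with slack variables. This costs $\binom n2$ further multipliers and falls outside Definition 1.

## 5 Examples

### 5.1 Max-cut

Take $C'=\{x:\operatorname{diag}x=\mathbf 1\}$ and $n\ge2$. A convex set $C$ with $\Gamma(C)\subseteq C'$ lies on a sphere, so it has at most one point. Hence there is no exact convex set at any width, and the existence statements in Theorems 1 and 3 do not extend to all convex $C'$.

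### 5.2 Clustering

Consider Example 1 with $n\ge5$ and $k\ge3$. By Theorem 1, replacing $u\ge0$ with $u\in K^n$ makes the factorized program exact for every $H$.

No tame closed cone $K\subseteq K^*$ does this. Indeed, $\frac12z^\top x(s)z-\sum_i\log z_i$ attains its minimum over $z>0$, because $x(s)$ is nonnegative with a positive diagonal. At the minimizer, $y=\operatorname{diag}(z)\,x(s)\operatorname{diag}(z)$ satisfies $y\mathbf 1=\mathbf 1$. Being doubly stochastic of rank three, $y$ has trace at most three, so $y\in\mathcal F_{n,k}$. Corollary 1 now applies, as does Remark 2 with the normalization $x\mathbf 1=\mathbf 1$.

A semialgebraic set does exist if the rows may be coupled. Let the columns of $W$ be an orthonormal basis of $\mathbf 1^\perp$. Then $\mathcal F_{n,k}$ consists of the matrices $\mathbf 1\mathbf 1^\top/n+WyW^\top$ with

$$y\succeq0,\qquad WyW^\top\ge-\mathbf 1\mathbf 1^\top/n,\qquad\operatorname{tr}y\le k-1.$$

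All such $y$ satisfy $\|y\|\le1$, and the last two constraints hold whenever $\|y\|\le1/n$. Let $C_0$ be the set that Theorem 3 provides for them. Then

$$C=\left\{[\,\mathbf 1/\sqrt n,\ Ww\,]:w\in C_0\right\}$$

is compact, convex and semialgebraic, has $O(n^4\log n)$ columns, and satisfies $\Gamma(C)=\mathcal F_{n,k}$. It absorbs even the nonlinear constraint $uu^\top\mathbf 1=\mathbf 1$. By Theorem 4, every admissible set that covers $\mathcal F_{n,k}$ has $\Omega(n^2)$ columns.

## References

1. Anonymous. A relaxation of the augmented Lagrange method. Manuscript.
2. P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.
3. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, pages 1–58. Cambridge University Press, 1997.
4. G. P. Barker and J. Foran. Self-dual cones in Euclidean spaces. *Linear Algebra Appl.*, 13:147–155, 1976.
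5. S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 95(2):329–357, 2003.
6. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
7. P. E. Frenkel and M. Weiner. On vector configurations that can be realized in the cone of positive matrices. *Linear Algebra Appl.*, 459:465–474, 2014.
8. J. Gouveia and B. F. Lourenço. Self-dual polyhedral cones and their slack matrices. arXiv:2207.11747, 2022.
9. L. J. Gray and D. G. Wilson. Nonnegative factorization of positive semidefinite nonnegative matrices. *Linear Algebra Appl.*, 31:119–127, 1980.
10. J. Hannah and T. J. Laffey. Nonnegative factorization of completely positive matrices. *Linear Algebra Appl.*, 55:1–9, 1983.
11. B. Kulis, A. C. Surendran, and J. C. Platt. Fast low-rank semidefinite programming for embedding and clustering. In *AISTATS*, 2007.
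12. M. Laurent and T. Piovesan. Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. *SIAM J. Optim.*, 25(4):2461–2493, 2015.
13. E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. *Math. Program.*, 209:63–111, 2025.
14. J. E. Maxfield and H. Minc. On the matrix equation $X'X=A$. *Proc. Edinburgh Math. Soc.*, 13:125–129, 1962.
15. G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29:341–346, 1962.
16. J. Peng and Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 18(1):186–205, 2007.
17. M. F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, and V. Cevher. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. In *NeurIPS*, 2019.
18. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
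19. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9(4):1051–1094, 1996.
20. Y. Zhuang, X. Chen, Y. Yang, and R. Y. Zhang. Statistically optimal K-means clustering via nonnegative low-rank semidefinite programming. In *ICLR*, 2024.

## A Proof of Lemma 1

Draw the frames independently from the rotation-invariant distribution. For unit vectors $y,z\in\mathbb R^p$ and $a\neq b$, the vectors $R_a^\top y$ and $R_b^\top z$ are independent and uniform on the unit sphere of $\mathbb R^M$. The spherical cap bound [3, Lemma 2.2] gives

$$\Pr\left(|y^\top R_aR_b^\top z|>\lambda/2\right)\le2e^{-M\lambda^2/8}.$$

By (4), the unit sphere of $\mathbb R^p$ has a $1/4$-net of at most $9^p$ points. The norm of a $p\times p$ matrix is at most twice the largest absolute value of its bilinear form on this net [18, Section 4.4]. The conclusion therefore fails with probability at most $2N^2\,81^p\,e^{-M\lambda^2/8}<1$. This proves Lemma 1. ∎

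## B Proof of Lemma 2

Set $\lambda=\epsilon/16$ and $\sigma_l=\lambda^{l-1}$ for $l\ge1$. Call $\Omega$ the cell of level $0$. By (4), we can recursively partition each cell of level $l-1$ into at most $N=\lfloor(5\lambda^{-3})^d\rfloor$ cells of level $l$, each of diameter at most $\lambda^{2l+1}$. Take $R_1,\dots,R_N\in\mathbb R^{p\times M}$ from Lemma 1, with the smallest $M$ allowed there. Then $r:=p+M\le c\,d\,\epsilon^{-2}\log(1/\epsilon)$.

Give $\Omega$ an arbitrary frame in $\mathbb R^{p\times r}$. If a cell of level $l-1$ has the frame $Q$, choose a frame $P\in\mathbb R^{M\times r}$ with $PQ^\top=0$, and give the $a$th child of that cell the frame

$$\sqrt{1-\sigma_l^2}\;Q+\sigma_lR_aP.\tag{8}$$

Fix $\xi\in\Omega$, and let $Q_l$ be the frame of its cell of level $l$. Since $1-\sqrt{1-\sigma^2}\le\sigma^2$ on $[0,1]$, it follows from (8) that

$$\|Q_j-Q_{j-1}\|\le2\sigma_j,\qquad\|(Q_j-Q_{j-1})Q_{j-1}^\top\|\le\sigma_j^2.\tag{9}$$

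As $\sum_{j>l}\sigma_j\le\frac32\sigma_{l+1}$, the sequence $Q_j$ converges to a frame $Q(\xi)$, and

$$\|Q_j-Q_l\|\le3\sigma_{l+1}\qquad(j\ge l).\tag{10}$$

The tail $E:=Q(\xi)-Q_l$ thus satisfies $\|E\|\le3\sigma_{l+1}$ and

$$\begin{aligned}\|EQ_l^\top\|&\le\sum_{j>l}\Big(\|(Q_j-Q_{j-1})Q_{j-1}^\top\|+\|Q_j-Q_{j-1}\|\,\|Q_{j-1}-Q_l\|\Big)\\&\le\sum_{j>l}\left(\sigma_j^2+6\sigma_j\sigma_{l+1}\right)\qquad\text{(see (9,10))}\\&\le11\sigma_{l+1}^2.\end{aligned}\tag{11}$$

If $\xi=\xi'$, then (5) holds with $\tau=0$. Otherwise, let $l\ge1$ be the first level at which $\xi$ and $\xi'$ lie in different cells, and set $\tau=\sigma_l^2$. If $l=1$, then $\tau=1$. If $l\ge2$, the two points share a cell of level $l-1$, so $|\xi-\xi'|\le\lambda^{2l-1}=\lambda\tau$. The second inequality in (5) holds in both cases.

Let primes denote the objects attached to $\xi'$. The two cells of level $l$ have the same parent, so (8) gives, for some $a\ne b$,

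$$Q_lQ_l'^\top=(1-\tau)I+\tau R_aR_b^\top,\qquad\|Q_l-Q_l'\|\le2\sigma_l.\tag{12}$$

By (11,12), both $\|EQ_l'^\top\|$ and $\|Q_lE'^\top\|$ are at most $(11\lambda^2+6\lambda)\tau$. Consequently,

$$\begin{aligned}\|Q(\xi)Q(\xi')^\top-(1-\tau)I\|&\le\tau\|R_aR_b^\top\|+\|EQ_l'^\top\|+\|Q_lE'^\top\|+\|E\|\,\|E'\|\\&\le(13\lambda+31\lambda^2)\tau\\&\le\epsilon\tau.\end{aligned}$$

This proves Lemma 2. ∎

## C Proof of Theorem 1

Let $V,V'\in\mathcal V$, and let $\tau$ be given by Lemma 2. For all $i,j$, including $i=j$,

$$\begin{aligned}\langle u_i(V),u_j(V')\rangle&=a_ia_j'+w_i^\top Q(V)Q(V')^\top w_j'\\&\ge a_ia_j'+(1-\tau)\langle w_i,w_j'\rangle-\epsilon\tau&&\text{(see (5))}\\&=\tau a_ia_j'+(1-\tau)\langle v_i,v_j\rangle+(1-\tau)\langle v_i,v_j'-v_j\rangle-\epsilon\tau\\&\ge\tau/\kappa-(1-\tau)|V-V'|-\epsilon\tau&&\text{(see (6))}\\&\ge\tau(1/\kappa-2\epsilon)=0.&&\text{(see (5))}\end{aligned}$$

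The maximal set $K$ in Step 4 therefore exists by Zorn's lemma. It satisfies $K\subseteq K^*$. Any vector of $K^*$ could be added to it, so maximality gives $K=K^*$. In particular, $K$ is a closed convex cone. Lemma 2 gives $r\le c\,np\,\kappa^2\log\kappa$.

Since $Q(V)$ is a frame, the vectors $u_i(V)$ have the Gram matrix $VV^\top$. Hence $\Gamma(K^n)$ contains $TVV^\top T$ for every $V\in\mathcal V$ and every nonnegative diagonal $T$.

Every nonzero $x\in\mathcal D_{n,p}$ is the Gram matrix of vectors $\sqrt{x_{ii}}\,v_i$, where the $v_i\in\mathbb R^p$ are unit vectors with nonnegative inner products. If $x_{ii}=0$, we let $v_i$ repeat the direction of a nonzero vector. It remains to find a unit vector $z$ with $\langle v_i,z\rangle\ge\kappa^{-1/2}$ for all $i$, because rotating $z$ to the first coordinate axis then gives (6).

For (i), let $y$ be the point of least norm in the convex hull of the $v_i$, so that $\langle v_i,y\rangle\ge\|y\|^2$. By Carathéodory's theorem, $y=\sum_i\alpha_iv_i$ with convex weights of which at most $p+1$ are nonzero. Then $\|y\|^2\ge\sum_i\alpha_i^2\ge1/(p+1)$, and we take $z=y/\|y\|$.

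For (ii), take $z=n^{-1/2}\sum_j\sqrt{x_{jj}}\,v_j$. From $x\mathbf 1=\mathbf 1$ we obtain $\|z\|=1$ and $\langle v_i,z\rangle=(nx_{ii})^{-1/2}\ge k^{-1/2}$. This proves Theorem 1. ∎

## D Proof of Theorem 2

We first rescale the rows at different rates, which removes any benefit from coupling them. Define

$$\widehat C:=\left\{u:\ \forall\delta>0\ \ \exists t\in(0,\delta)\ \ \exists w\ \text{ such that }\|w-u\|<\delta\text{ and }T_tw\in C\right\}.\tag{13}$$

**Lemma 3** *If $C$ is admissible, then $\langle u_i,u_j'\rangle\ge0$ for all $u,u'\in\widehat C$ and $i\ne j$.*

*Proof* After exchanging $u$ and $u'$ if needed, assume that $i<j$. Suppose that $T_tw$ and $T_{t'}w'$ belong to $C$, and set $\mu=t/t'$. The matrix $T_tw+\mu^{(i+j)/2}\,T_{t'}w'$ is a positive multiple of a point of $C$, so its rows $i$ and $j$ have a nonnegative inner product. With $\theta=\mu^{(j-i)/2}$, these rows are $t^i(w_i+\theta w_i')$ and $t^j(w_j+\theta^{-1}w_j')$. Hence

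$$\langle w_i+\theta w_i',\ \theta w_j+w_j'\rangle\ge0.$$

Keep $(t',w')$ fixed, and let $(t,w)\to(0,u)$ as in (13). Then $\theta\to0$, and so $\langle u_i,w_j'\rangle\ge0$. Now let $w'\to u'$. ∎

Next, we show that the pentagon (7) cannot be deformed smoothly under these inequalities.

**Lemma 4** *Let $u=V(s)Q$ and $u'=V(s')Q'$, where $s,s'\in[1,2]$ and $Q,Q'\in\mathbb R^{3\times r}$ are frames. If $\langle u_i,u_j'\rangle\ge0$ for all $i\neq j$, then*

$$|s-s'|\le54\,\|Q-Q'\|^2.\tag{14}$$

*Proof* Set $E=QQ'^\top-I$ and $\eta=\|Q-Q'\|^2$. Since $E+E^\top=-(Q-Q')(Q-Q')^\top$,

$$|E_{ab}+E_{ba}|\le\eta\qquad\text{for all }a,b.\tag{15}$$

The hypothesis reads $\langle v_i,v_j'\rangle+v_i^\top Ev_j'\ge0$. We apply it to three pairs of indices, in both orders, and use (15) each time.

- The pair $\{1,2\}$ gives $E_{12},E_{21}\ge0$. Both therefore lie in $[0,\eta]$.
- The pair $\{1,5\}$ gives $E_{12}+E_{13}\ge0$ and $E_{21}+E_{31}\ge0$. Hence $E_{13},E_{31}\in[-\eta,2\eta]$.
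- The pair $\{2,3\}$ gives $s'E_{21}+E_{23}\ge0$ and $sE_{12}+E_{32}\ge0$. Hence $E_{23},E_{32}\in[-2\eta,3\eta]$.

The diagonal entries are bounded directly by (15). All entries of $E$ are thus at most $3\eta$ in absolute value. Since $v_3$ and $v_4'$ have $\ell_1$-norm at most $3$,

$$0\le\langle v_3,v_4'\rangle+v_3^\top Ev_4'\le\frac s{s'}-1+27\eta.$$

It follows that $s'-s\le54\eta$. Exchanging $u$ and $u'$ gives (14). ∎

Now let $C$ be admissible and tame. By (T1), the set

$$Z=\{(s,Q):\ s\in[1,2],\ QQ^\top=I_3,\ V(s)Q\in\widehat C\}$$

is tame, and so is its projection $S\subseteq[1,2]$. Suppose that $S$ contains an open interval. By (T3), there is a selection $s\mapsto Q(s)$ from $Z$ on this interval that is differentiable at some point $s$. Lemmas 3 and 4 give

$$|s-s'|\le54\,\|Q(s)-Q(s')\|^2=O(|s-s'|^2)\qquad\text{as }s'\to s,$$

which is impossible. Hence $S$ is finite by (T2).

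Finally, suppose that $T_tx(s)T_t\in\Gamma(C)$ along a sequence $t\downarrow0$. Since $T_tV(s)$ has full column rank, there are frames $Q_t$ with $T_tV(s)Q_t\in C$. A subsequence of these frames converges to a frame $Q$, and $V(s)Q\in\widehat C$ by (13). Thus $s$ belongs to the finite set $S$. This proves Theorem 2. ∎

## E Proof of Theorem 3

Let $\mathcal W=\{V\in\mathbb R^{n\times n}:VV^\top\in C'\}$, so that $\|V\|\le1$ on $\mathcal W$. Set $\delta=\epsilon/(2n)$. Write each $V\in\mathcal W$ as $\delta(\nu+F)$, where $\nu$ is an integer matrix and $F\in[0,1)^{n\times n}$. At most $(3/\delta)^{n^2}$ matrices $\nu$ occur. Lemma 1 provides frames $R_\nu\in\mathbb R^{n\times M}$ with $\|R_\nu R_{\nu'}^\top\|\le\epsilon/2$ for $\nu\ne\nu'$, where $M\le c\,n^2\epsilon^{-2}\log(n/\epsilon)$.

Define the unit vector and the frame

$$\phi=\left(\frac{\operatorname{vec}F}{n},\ \sqrt{1-\frac{\|F\|_F^2}{n^2}}\right),\qquad Q(V)=\left[\sqrt{1-\epsilon/2}\;R_\nu,\ \ \sqrt{\epsilon/2}\;I_n\otimes\phi^\top\right].\tag{16}$$

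Set $u(V)=VQ(V)$, which has $r=M+n(n^2+1)$ columns. We claim that

$$S(V,V'):=\tfrac12\left(u(V)u(V')^\top+u(V')u(V)^\top\right)\in C'\qquad\text{for all }V,V'\in\mathcal W.\tag{17}$$

This is clear if $V=V'$. If $\nu\ne\nu'$, then $\|S(V,V')\|\le\|Q(V)Q(V')^\top\|\le\epsilon$, and (17) holds by assumption. In the remaining case, (16) gives $Q(V)Q(V')^\top=(1-\tau)I$ with

$$1\ge\tau=\frac\epsilon4\|\phi-\phi'\|^2\ge\frac{\epsilon\,\|V-V'\|_F^2}{4n^2\delta^2}=\frac{\|V-V'\|_F^2}{\epsilon}>0.\tag{18}$$

Therefore

$$S(V,V')=(1-\tau)\frac{VV^\top+V'V'^\top}2+\tau z,\qquad z:=-\frac{1-\tau}{2\tau}(V-V')(V-V')^\top.$$

By (18), $\|z\|\le\epsilon$. Thus $z\in C'$, and (17) follows by convexity.

Let $C$ be the closed convex hull of $\{u(V):V\in\mathcal W\}$. For a convex combination $u=\sum_a\alpha_au(V_a)$,

$$uu^\top=\sum_{a,b}\alpha_a\alpha_bS(V_a,V_b)\in C'.\qquad\text{(see (17))}$$

As $C'$ is closed, $\Gamma(C)\subseteq\mathcal X$. The reverse inclusion holds because $u(V)u(V)^\top=VV^\top$.

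If $C'$ is semialgebraic, then so is the map $V\mapsto u(V)$, which has finitely many pieces. The closed convex hull of its range is semialgebraic by the theorems of Carathéodory and Tarski–Seidenberg. This proves Theorem 3. ∎

## F Proof of Theorem 4

We construct a family in $\mathcal B_{n,p,3}$ with order $np$ parameters, and show that two vectors in $\mathbb R^r$ must encode all of them.

**The family.** Set

$$m=\lfloor n/4\rfloor,\qquad q=\min(p-2,\lceil m/2\rceil),\qquad\eta=n^{-2},\qquad\beta=\sqrt{1+\eta^2},\qquad\zeta=n^{-9}.$$

Let $e_0,\dots,e_{q+1}$ be an orthonormal basis of $\mathbb R^{q+2}$. Choose unit vectors $y_0,\dots,y_{m-1}$ orthogonal to $e_0$ as follows. The first $q-1$ of them are $e_3,\dots,e_{q+1}$. Each of the others has arbitrary coordinates in $[0,q^{-1/2}]$ along $e_1,\dots,e_q$, and a nonnegative coordinate along $e_{q+1}$. The free coordinates form a parameter $\xi\in[0,q^{-1/2}]^d$, where

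$$d=q(m-q+1)\ge\frac p{14}\cdot\frac n8.\tag{19}$$

Here we used $p-2\ge p/3$, $m\ge n/7\ge p/7$, and $m-q+1\ge(m+1)/2\ge n/8$.

Put $y_{j+m}=-y_j$. For $0\le j<2m$, define

$$\theta_j=\frac{\pi j}{2m},\qquad z_j=\beta(\cos\theta_j\,e_1+\sin\theta_j\,e_2),\qquad v_j^\pm=e_0+\eta y_j\pm z_j.\tag{20}$$

Let $V$ have these $4m$ rows, together with $n-4m$ copies of $e_0$. Then $\langle v_j^+,v_j^-\rangle=1+\eta^2-\beta^2=0$. For $i\ne j$ and any choice of the two signs,

$$\langle v_i^\pm,v_j^\pm\rangle\ge1-\eta^2-2\eta\beta-\beta^2\cos\frac\pi{2m}\ge\frac1{m^2}-3\eta>0,$$

because $1-\cos\theta\ge(2\theta/\pi)^2$ on $[0,\pi/2]$. The rows of $V$ sum to $ne_0$. Each has inner product $1$ with $e_0$ and squared norm at most $3$. Hence $VV^\top/n\in\mathcal B_{n,p,3}$.

By assumption, for each $\xi$ we can fix $u\in\sqrt n\,C$ such that

$$\max_{a,b}\left|(uu^\top-VV^\top)_{ab}\right|\le\zeta^2.\tag{21}$$

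Label the rows of $u$ like those of $V$, and set

$$f_j=\tfrac12(u_j^++u_j^-),\qquad g_j=\tfrac12(u_j^+-u_j^-),\qquad G(\xi)=(g_0,g_m)\in\mathbb R^{2r}.$$

By (21), every row of $u$ has norm at most $2$, and $\|G(\xi)\|^2\le2(\beta^2+\zeta^2)\le4$.

**Two vectors determine the parameter.** The vector $g_j-\cos\theta_j\,g_0-\sin\theta_j\,g_m$ is a combination of rows of $u$ whose coefficients have $\ell_1$-norm at most $3$. The same combination of rows of $V$ vanishes by (20). Hence its norm is at most $3\zeta$ by (21).

Take a second parameter $\xi'$, mark its objects with primes, and let $\Delta=\|G(\xi)-G(\xi')\|$. The previous paragraph gives

$$\|g_j-g_j'\|\le\Delta+6\zeta.\tag{22}$$

Since $C$ is admissible, $(u+u')(u+u')^\top\ge0$. Therefore

$$\begin{aligned}0&\le\langle u_j^++u_j'^+,\ u_j^-+u_j'^-\rangle\\&=2\langle u_j^+,u_j^-\rangle+2\langle u_j'^+,u_j'^-\rangle-\langle u_j^+-u_j'^+,\ u_j^--u_j'^-\rangle\\&\le4\zeta^2-\|f_j-f_j'\|^2+\|g_j-g_j'\|^2.\qquad\text{(see (21))}\end{aligned}$$

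Together with (22), this yields $\|f_j-f_j'\|\le\Delta+8\zeta$, and so $\|u_j^\pm-u_j'^\pm\|\le2\Delta+14\zeta$. Using (21) once more, each inner product between two of the vectors $v_j^\pm$ changes by at most

$$4(2\Delta+14\zeta)+2\zeta^2\le8\Delta+58\zeta\tag{23}$$

when $\xi$ is replaced with $\xi'$.

On the other hand, (20) gives

$$y_j=\frac{v_j^++v_j^--v_{j+m}^+-v_{j+m}^-}{4\eta}\quad(j<m),\qquad e_1=\frac{v_0^+-v_0^-}{2\beta},\qquad e_2=\frac{v_m^+-v_m^-}{2\beta},$$

and $e_3,\dots,e_{q+1}$ are among the $y_j$. Each coordinate $\langle y_j,e_a\rangle$ of $\xi$ is thus the inner product of two combinations of the vectors $v_i^\pm$. The coefficients of each combination do not depend on $\xi$ and have $\ell_1$-norm at most $1/\eta$. By (23),

$$\|\xi-\xi'\|_\infty\le n^4(8\Delta+58\zeta).\tag{24}$$

**Counting.** Let $\xi$ range over the grid of spacing $66\,n^4\zeta=66\,n^{-5}$ in $[0,q^{-1/2}]^d$. This grid has at least $(n^{9/2}/66)^d\ge n^d$ points. By (24), their images under $G$ are at mutual distances at least $\zeta$. These images lie in a ball of radius $2$ in $\mathbb R^{2r}$, so

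$$n^d\le(1+4/\zeta)^{2r}\le n^{20r}.\qquad\text{(see (4))}$$

With (19), we conclude that $r\ge d/20\ge np/2240$. This proves Theorem 4. ∎
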